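# Incentive compatible learning from ratings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the set of available labels affects incentives in regression learning, when each agent labels one point and wants the prediction there to be close to his label. Minimizing the absolute loss is known to be truthful for real labels and convex hypothesis classes, and for binary labels and arbitrary classes. We characterize the classes for which it is truthful, on the real line and on every finite rating scale. For real labels convexity is necessary. For consecutive integer ratings, group strategyproofness is equivalent to integral convexity. We then determine the scales on which every class can be learned truthfully. With three equally spaced ratings, an optimal hypothesis can always be chosen in a strategyproof way. With four or more ratings, there are classes on which every deterministic strategyproof mechanism for $n$ agents has approximation ratio $\Omega(\sqrt n)$.

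*Keywords:* Mechanism design without money; Ordinal regression; Discrete convexity

## 1. Introduction

When people label training data, they usually choose from a short scale, such as a thumb up or down, or one to five stars. The choice of scale is ordinarily treated as a question of precision. If the people who supply the labels care about the function that is learned, it also determines whether they can be induced to tell the truth.

### 1.1. Motivation

Dekel, Fischer, and Procaccia [1] consider a search company that trains a scoring function on the judgments of experts, each of whom would like the function to agree with him. They prove that if each expert labels one point, then empirical risk minimization (ERM) with the absolute loss is group strategyproof over any convex class of real-valued functions. Convexity is assumed there for the sake of tractability. In their closing discussion they observe that with two labels ERM is truthful over any class.

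Now suppose that the experts rate pages from one to five, and that the learned function must do the same. Neither statement applies: there are more than two labels, and a class containing two distinct integer-valued functions is never convex. It is natural to ask what replaces convexity, and how long a scale can be before some such condition is needed.

### 1.2. Setting and goals

Labels and predictions lie in a *scale* $Y$, which is either a finite set of reals or $\mathbb R$ itself. Each of $n$ agents has a public point and a private label, and his cost is the distance between that label and the prediction at his point. A mechanism must return a member of a given hypothesis class. Mechanisms are deterministic and use no payments.

We have two goals. The first is to find all classes for which ERM is truthful. The second is to find all scales on which every class admits a truthful mechanism with a constant approximation ratio.

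### 1.3. Results

We show that ERM is group strategyproof if and only if the class is *$Y$-convex* on every finite set of points. This condition is ordinary convexity when $Y=\mathbb R$, is vacuous when $|Y|=2$, and is the integral convexity of Favati and Tardella [7] when $Y$ consists of consecutive integers. The two observations of [1] are thus the extreme cases of one theorem, and the first has a converse. We also characterize individual strategyproofness, which is a weaker requirement only if three consecutive labels are equally spaced.

For arbitrary classes we obtain the following classification of the best ratio that can be guaranteed.

| Scale | Strategyproof | Group strategyproof |
|---|---|---|
| At most two labels | $1$ | $1$ |
| Three equally spaced labels | $1$ | at least $n-1$ |
| Any other scale | $\Omega(\sqrt n)$ | $\Omega(\sqrt n)$ |

The last row is our main result, and it applies to all mechanisms. On the scale $\{1,2,3,4\}$ we construct classes on which every strategyproof mechanism sometimes has average loss above $1/36$, although some hypothesis has average loss $O(1/\sqrt n)$. For finite scales a ratio of $O(n)$ is always achievable. We do not determine the exact rate between $\sqrt n$ and $n$.

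### 1.4. Related work

Strategyproof regression with one point per agent was studied by Perote and Perote-Peña [2] and by Dekel et al. [1]. Chen et al. [3] extend the result of [1] on ERM to weighted losses and convex regularizers. Huang et al. [4] choose the weights so as to obtain the optimal approximation ratio for squared error. All of these results concern convex classes. Our proof that $Y$-convexity is sufficient adapts the interpolation argument of [1, Proposition 4.2].

Meir et al. [5] study arbitrary classes with binary labels. Their lower bounds require agents who control several points, as with one point the optimum is truthful. Balkanski and Zhu [6] also consider agents with several points, and allow constant functions with values in an arbitrary set. We are not aware of an earlier characterization of the classes for which ERM is truthful, or of an earlier superconstant lower bound for one point per agent and a fixed finite scale.

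Integral convexity is surveyed by Murota and Tamura [8]. Our Lemma 4.7 treats one coordinate at a time, as does their proof of a midpoint criterion [8, Theorem 2.1].

Our lower bound passes through *impartial selection*, in which no participant may influence whether he is selected. Parity and counting arguments were used to prove impossibility results in that area by Alon et al. [9], Holzman and Moulin [10], and Cembrano et al. [11]. Lemma 5.4 belongs to this tradition, but is proved directly.

### 1.5. Structure of the paper

Sections 2 and 3 contain the definitions. Section 4 characterizes the classes for which ERM is truthful, and Section 5 classifies the scales. Section 6 lists open questions.

## 2. Preliminaries

A mechanism maps the reports of the agents in $N=\{1,\dots,n\}$ to an outcome. It is *strategyproof* if no agent can strictly lower his cost by misreporting, whatever the others report. As in [1], it is *group strategyproof* if no coalition has a joint deviation under which some member strictly gains and no member loses. A member of the coalition may leave his own report unchanged. A mechanism is *$\alpha$-efficient* if, under truthful reports, the sum of the costs is always at most $\alpha$ times its minimum.

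We call the elements of a scale $Y$ *labels*. A *box* is a product of closed intervals, possibly degenerate, whose endpoints are labels. For $s\in\operatorname{conv}Y$, let $\lfloor s\rfloor$ be the largest label that is at most $s$, and $\lceil s\rceil$ the smallest label that is at least $s$. The smallest box containing a vector $v$ is
$$\operatorname{cell}(v)=\prod_q\big[\lfloor v_q\rfloor,\lceil v_q\rceil\big].$$
A set $K\subseteq Y^d$ is *$Y$-convex* if
$$v\in\operatorname{conv}\big(K\cap\operatorname{cell}(v)\big)\qquad\text{for every }v\in\operatorname{conv}K .$$
In words, every mixture of members of $K$ can be randomly rounded to a member of $K$, without bias and using only the nearest labels. If $Y=\mathbb R$ this is convexity. If $|Y|=2$ it always holds. If $Y$ is a set of consecutive integers it is the definition of integral convexity [8, condition (2.8)].

## 3. The model

Let $\mathcal F$ be a nonempty class of functions from an input space $\mathcal X$ to $Y$. For a finite set $X=\{x_1,\dots,x_d\}\subseteq\mathcal X$, write
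$$\mathcal F(X)=\{(f(x_1),\dots,f(x_d)):f\in\mathcal F\}\subseteq Y^d .$$
We assume that these sets are closed, which is automatic for finite $Y$.

A *placement* assigns a public point to each agent. As in [1], several agents may share a point. Let $X$ be the set of occupied points, and let $x_{q(i)}$ be the point of agent $i$. Only the values on $X$ matter, so we regard a mechanism as a map from $Y^n$ to $K=\mathcal F(X)$.

Agent $i$ has a private label $y_i\in Y$, and his cost for $z\in K$ is $|z_{q(i)}-y_i|$. The total loss is
$$L_y(z)=\sum_{i\in N}|z_{q(i)}-y_i|,$$
and the empirical risk is $L_y(z)/n$.

The minimizers of $L_y$ over $K$ form a nonempty compact set. *Lexicographic ERM* returns the lexicographically smallest one. We say that *ERM is (group) strategyproof for $\mathcal F$* if every placement admits a (group) strategyproof mechanism that always returns a minimizer. Negative results therefore hold for all ways of breaking ties, including those that depend on the reports.

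## 4. Empirical risk minimization

The following example shows the basic obstacle.

**Example 4.1.** Let $Y=\{0,1,2,3\}$, and let $\mathcal F$ consist of the constant functions $0$ and $3$. On the labels $(1,1,3)$ their total losses are $5$ and $4$, so ERM returns $3$. If the first agent reports $0$, the totals become $4$ and $5$. ERM now returns $0$, and his cost falls from $2$ to $1$.

The agent profits because the optimum jumps over his label. In a richer class such a jump may appear only when the other agents pull in particular directions. We need a definition that accounts for this.

A *weighted risk* is a finite sum
$$g(z)=\sum_k w_k\,|z_{q_k}-c_k|,\qquad w_k\ge0,\quad c_k\in Y .$$
On a box, every linear function equals a weighted risk plus a constant, because $z_q$ and $-z_q$ can be expressed through the distances to the two ends of the $q$th side.

Let $a<b$ be labels with at least one label strictly between them. We call $(a,b)$ a *gap* of $K$ if there are a box $Q$, a weighted risk $g$, and a coordinate $p$ such that the set
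$$\{z_p: z\text{ minimizes }g\text{ over }K\cap Q\}$$
contains $a$ and $b$ and nothing strictly between them. The gap is *balanced* if the only label strictly between $a$ and $b$ is $(a+b)/2$.

**Theorem 4.2.** *The following are equivalent.*

1. *ERM is group strategyproof for $\mathcal F$.*
2. *For every finite $X$, the set $\mathcal F(X)$ has no gap.*
3. *For every finite $X$, the set $\mathcal F(X)$ is $Y$-convex.*

**Theorem 4.3.** *ERM is strategyproof for $\mathcal F$ if and only if, for every finite $X$, every gap of $\mathcal F(X)$ is balanced.*

In both theorems lexicographic tie-breaking suffices. No gap is balanced when $Y=\mathbb R$, so we obtain a converse to [1, Theorem 4.1].

**Corollary 4.4.** *For real labels, ERM is strategyproof for $\mathcal F$ if and only if $\mathcal F(X)$ is convex for every finite $X$.*

We derive the theorems from three propositions and a lemma.

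### 4.1. Sufficient conditions

**Proposition 4.5.** *If $K$ is $Y$-convex, then lexicographic ERM is group strategyproof.*

**Proof.** We first show that minimizing over $\operatorname{conv}K$ gives the same output as minimizing over $K$. Let $v$ be the lexicographically smallest minimizer of $L_y$ over $\operatorname{conv}K$. Write it as a convex combination, with positive coefficients, of points of $K\cap\operatorname{cell}(v)$. The function $L_y$ is affine on $\operatorname{cell}(v)$, so these points are minimizers too. Each is lexicographically at least $v$, and their average is $v$. Hence they all equal $v$, and $v\in K$.

Let $z$ and $z'$ be the outputs for true labels $y$ and reports $y'$. Suppose that every agent with $y_i'\ne y_i$ weakly prefers $z'$ to $z$. We show that $z=z'$.

Put $u=(z+z')/2$. We claim that for each agent $i$, with $q=q(i)$,
$$|u_q-y_i|+|u_q-y_i'|\le|z_q-y_i|+|z_q'-y_i'| .\tag{1}$$
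If $y_i'=y_i$, this follows from convexity of the absolute value. Otherwise $|z_q'-y_i|\le|z_q-y_i|$, so $u_q$ lies between $z_q$ and $y_i$. With $\delta=|z_q-z_q'|/2$ we then have
$$|u_q-y_i|=|z_q-y_i|-\delta\qquad\text{and}\qquad|u_q-y_i'|\le|z_q'-y_i'|+\delta,$$
which gives (1).

Summing (1) over the agents yields $L_y(u)+L_{y'}(u)\le L_y(z)+L_{y'}(z')$. Thus $u$ minimizes both $L_y$ and $L_{y'}$ over $\operatorname{conv}K$. By the tie-breaking rule, $z$ and $z'$ are both lexicographically at most their midpoint, so they are equal. □

**Proposition 4.6.** *If $Y$ is finite and every gap of $K$ is balanced, then lexicographic ERM is strategyproof.*

**Proof.** There are finitely many profiles and outcomes. So for $\rho=(\epsilon,\epsilon^2,\dots,\epsilon^d)$ with $\epsilon>0$ small, the output at every profile $y$ is the unique minimizer of $L_y(u)+\rho\cdot u$ over $K$.

Suppose that an agent at $x_p$ with label $c$ gains by reporting $c'$, which changes the output from $z$ to $z'$. Put $b=z_p$ and $a=z_p'$, so that $|a-c|<|b-c|$. Assume $a<b$, the other case being symmetric. Then $c<b$. Let $G(u)$ be the total loss of the other agents plus $\rho\cdot u$.

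Optimality of $z'$ gives $G(z')+|a-c'|<G(z)+|b-c'|$, and hence
$$G(z')+a<G(z)+b .\tag{2}$$
Optimality of $z$ gives
$$G(z)+b<G(u)+u_p\qquad\text{for all }u\in K\setminus\{z\}\text{ with }u_p\ge c .\tag{3}$$

Let $Q$ be the box whose $p$th side is $[a,b]$ and whose other sides are $\operatorname{conv}Y$. For $s\ge0$ define
$$g_s(u)=G(u)+u_p+s\,(b-u_p),$$
which on $Q$ is a weighted risk plus a constant. By (2), $z$ does not minimize $g_0$ over $K\cap Q$. By (3) and finiteness of $K$, it minimizes $g_s$ for large $s$. Take the least $s$ for which it does.

For this $s$ there is another minimizer, since otherwise $s$ could be decreased. By (3), every other minimizer $u$ has $u_p<c$. Let $a'\ge a$ be the largest of these values. Then $(a',b)$ is a gap with $a'<c<b$. It is not balanced, because $c-a'\le c-a<b-c$. This is a contradiction. □

### 4.2. Necessary conditions

We first show that a failure of $Y$-convexity always produces a gap. We then turn a gap into a manipulation.

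**Lemma 4.7.** *A closed set $K\subseteq Y^d$ without gaps is $Y$-convex.*

**Proof.** Let $v\in\operatorname{conv}K$, and choose a box $Q_0$ with $v\in\operatorname{conv}(K\cap Q_0)$. Obtain $Q_p$ from $Q_0$ by replacing its first $p$ sides with those of $\operatorname{cell}(v)$. The sets $K_p=K\cap Q_p$ are compact and decreasing, and $K_d=K\cap\operatorname{cell}(v)$. We prove by induction that $v\in\operatorname{conv}K_p$.

Suppose that $v\in\operatorname{conv}K_{p-1}$. If $v_p$ is the smallest or largest value of the $p$th coordinate on $K_{p-1}$, then $v$ is a convex combination of points $z\in K_{p-1}$ with $z_p=v_p$. These lie in $K_p$, and we are done.

Otherwise fix any $\lambda\in\mathbb R^d$. By the separation theorem, it suffices to find $u\in\operatorname{conv}K_p$ with $\lambda\cdot u\le\lambda\cdot v$. The convex function
$$\varphi(s)=\min\{\lambda\cdot u: u\in\operatorname{conv}K_{p-1},\ u_p=s\}$$
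has a subgradient $\kappa$ at $v_p$, which is an interior point of its domain. Hence the linear function $g(u)=\lambda\cdot u-\kappa u_p$ attains its minimum over $\operatorname{conv}K_{p-1}$ at a point with $p$th coordinate $v_p$. That point is a convex combination of minimizers of $g$ over $K_{p-1}$. Among the $p$th coordinates of all minimizers over $K_{p-1}$, there are therefore a largest value $a\le v_p$ and a smallest value $b\ge v_p$.

Either $a=b=v_p$, or $a<v_p<b$. In the second case no label lies strictly between $a$ and $b$, because $K$ has no gap. In both cases $a=\lfloor v_p\rfloor$ and $b=\lceil v_p\rceil$, so minimizers with these coordinates lie in $K_p$. Some convex combination $u$ of them has $u_p=v_p$. Since $g(u)\le g(v)$, it satisfies $\lambda\cdot u\le\lambda\cdot v$. □

**Proposition 4.8.** *If $K=\mathcal F(X)$ has a gap, then ERM is not group strategyproof for $\mathcal F$. If the gap is not balanced, then ERM is not strategyproof for $\mathcal F$.*

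**Proof.** Let the gap $(a,b)$ be witnessed by $Q$, $p$, and $g(z)=\sum_kw_k|z_{q_k}-c_k|$. We may shrink the $p$th side of $Q$ to $[a,b]$. Let $c$ be a label strictly between $a$ and $b$, different from the midpoint if the gap is not balanced. Put
$$\Delta=b-a,\qquad \Gamma=\max_{z\in Q}\sum_k|z_{q_k}-c_k| .$$

We use three groups of agents, depending on positive integers $M$, $W$, and $h$.

- For each $k$, place $m_k$ agents with label $c_k$ at $x_{q_k}$, where $m_k$ is the least integer that is at least $Mw_k$. On $Q$, their total loss lies between $Mg(z)$ and $Mg(z)+\Gamma$.
- For each $q$ and each of the two ends of the $q$th side of $Q$, place $W$ agents with that label at $x_q$. Their total loss is a constant plus $2W$ times the $\ell_1$ distance from $z$ to $Q$.
- Place $h$ *voters* at $x_p$, with labels in $\{a,c,b\}$. Let $V(s)$ be their total loss when $z_p=s$.

*Step 1: the voters control the outcome.* We claim that for every $h$ and $\eta>0$, the numbers $M$ and $W$ can be chosen as follows. For every labeling of the voters, every empirical risk minimizer $z$ satisfies one of
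$$|z_p-a|<\eta\quad\text{and}\quad V(a)\le V(b)+\Gamma+1,\tag{4}$$
$$|z_p-b|<\eta\quad\text{and}\quad V(b)\le V(a)+\Gamma+1.\tag{5}$$

We may assume $\eta\le1/h$. Let $H$ be the total loss of the first and third groups, and consider minimizing $H$ over $K\cap Q$. By compactness, there is $\gamma>0$ such that on $K\cap Q$ the function $g$ exceeds its minimum by at least $\gamma$ whenever $z_p$ is at distance at least $\eta/2$ from both $a$ and $b$. Choose $M$ with $M\gamma>\Gamma+h\Delta$. Then every minimizer of $H$ has its $p$th coordinate within $\eta/2$ of $a$ or of $b$.

If it is within $\eta/2$ of $b$, compare it with a minimizer of $g$ whose $p$th coordinate is $a$. This gives $V(b)-h\eta/2\le V(a)+\Gamma$, and hence the second inequality in (5). The case of $a$ is symmetric.

Now add the second group, and minimize the total loss over all of $K$. Any minimizer $z$ satisfies
$$H(z)+2W\operatorname{dist}_1(z,Q)\le\min_{K\cap Q}H .$$
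As $W\to\infty$ these minimizers remain bounded. Since $K$ is closed, each of their limit points minimizes $H$ over $K\cap Q$. So for large $W$ every empirical risk minimizer is within $\eta/2$ of a minimizer of $H$ over $K\cap Q$. There are finitely many labelings of the voters, and the claim follows.

*Step 2: unbalanced gaps.* By symmetry assume that $c$ is closer to $a$ than to $b$, and let $\theta=(b-c)-(c-a)\in(0,\Delta)$. For large $r$ there is a positive integer $s$ with
$$r\theta+\Gamma+1<s\Delta<r\Delta-\Gamma-1 .$$
Apply Step 1 with $h=r+s$ and $\eta=\theta/2$, and give $s$ of the voters the label $b$.

If the other $r$ voters have label $c$, then $V(a)-V(b)=s\Delta-r\theta>\Gamma+1$, so (5) holds. If they have label $a$, then $V(b)-V(a)=(r-s)\Delta>\Gamma+1$, so (4) holds. Change their labels from $c$ to $a$ one at a time. At some step a voter with label $c$, by reporting $a$, moves the prediction from within $\eta$ of $b$ to within $\eta$ of $a$. His cost falls by more than $\theta-2\eta=0$.

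*Step 3: balanced gaps.* Here $Y$ is finite. Apply Step 1 with $h\Delta>\Gamma+1$ and with $\eta$ smaller than the distance between any two labels. The prediction at $x_p$ is then always exactly $a$ or $b$. It is $a$ if all voters have label $a$, and $b$ if all have label $b$.

Move the voters one at a time from $a$ to $c$ and then from $c$ to $b$. Some move changes the prediction, and on one side of that move the voter's label is $c$. Regard that side as the truth. The voter is indifferent between $a$ and $b$, and he can switch the prediction by lying. The second group contains agents at $x_p$ with label $a$ and with label $b$, and one of them strictly gains from the switch. This agent and the voter form a coalition that violates group strategyproofness. □

**Proof of Theorems 4.2 and 4.3.** In Theorem 4.2, the implications $1\Rightarrow2$, $2\Rightarrow3$, and $3\Rightarrow1$ are Proposition 4.8, Lemma 4.7, and Proposition 4.5. In Theorem 4.3, necessity is Proposition 4.8. Sufficiency is Proposition 4.6 for finite $Y$. For $Y=\mathbb R$ the condition says that there are no gaps, and Theorem 4.2 applies. □

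The criteria are easy to apply to standard classes.

**Example 4.9.** Let $Y$ be finite, and let $\mathcal F$ be the class of functions that are nondecreasing in a given partial order on $\mathcal X$. For $\theta$ uniform on $(0,1)$, round a value $s$ up if $s-\lfloor s\rfloor>\theta(\lceil s\rceil-\lfloor s\rfloor)$, and down otherwise. This rounding is unbiased and nondecreasing in $s$. Applied with a common $\theta$ to a mixture of members of $\mathcal F$, it gives a member of $\mathcal F$. So ERM is group strategyproof.

For consecutive integer labels the rounding also commutes with integer shifts. The same conclusion therefore holds for any class defined by constraints $f(x)-f(x')\le c_{x,x'}$ with integer bounds.

**Example 4.10.** Let $Y=\{1,\dots,5\}$ and $\mathcal X=\{0,2,3\}$. Let $\mathcal F$ consist of the $Y$-valued functions obtained by rounding an affine function to the nearest integer, with halves rounded up.

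The expression $\lambda(f)=f(0)-3f(2)+2f(3)$ vanishes on affine functions. After rounding it is less than $3$, and so at most $2$. Rounding $1.6+x/3$ and $4.6-2x/3$ gives the vectors $(2,2,3)$ and $(5,3,3)$, both with $\lambda=2$. On the box where $f(3)=3$, every minimizer of $-\lambda$ thus has $f(0)=3f(2)-4\in\{2,5\}$.

Hence $(2,5)$ is an unbalanced gap. ERM over rounded lines is manipulable however ties are broken, although ERM over lines is group strategyproof.

## 5. Arbitrary hypothesis classes

When ERM is manipulable, one may hope to restore truthfulness at a constant factor in the loss. We now show that this is impossible in general.

Let $\alpha_Y(n)$ be the infimum of the numbers $\alpha$ such that every class of $Y$-valued functions and every placement of $n$ agents admit an $\alpha$-efficient strategyproof mechanism. Here $\alpha\ge1$, and the infimum is infinite if there is no such number. Define $\beta_Y(n)\ge\alpha_Y(n)$ in the same way for group strategyproof mechanisms.

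**Theorem 5.1.** *Let $Y$ be a scale.*

1. *If $|Y|\le2$, then $\alpha_Y(n)=\beta_Y(n)=1$.*
2. *If $Y$ consists of three equally spaced labels, then $\alpha_Y(n)=1$ and $\beta_Y(n)\ge n-1$.*
3. *Otherwise $\alpha_Y(n)=\Omega(\sqrt n)$. If $Y$ is finite, then also $\alpha_Y(n)=O(n)$.*

*The implied constants depend only on $Y$.*

The lower bound in the second part reflects a known limitation of group strategyproof voting between two alternatives when voters may be indifferent [12,13].

**Example 5.2.** Let $Y=\{0,1,2\}$ and $n\ge2$, and let $\mathcal F$ consist of the constants $0$ and $2$. Fix the labels of the first two agents at $0$ and $2$, and move the others one at a time from $0$ through $1$ to $2$. A group strategyproof mechanism cannot change its output along the way, or an agent with label $1$ could help one of the first two at no cost to himself. It thus returns the same function on $(0,2,0,\dots,0)$ and on $(0,2,2,\dots,2)$. On one of these profiles its ratio is $n-1$.

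The third part follows from a more explicit statement.

**Proposition 5.3.** *Suppose that $Y$ contains $0$, $1$, and a label $P>2$. Let $t\ge1$ be an integer and $n=24t^2$. There are a finite class and a placement of $n$ agents with the following property. For every strategyproof mechanism there is a profile $y\in\{0,1\}^n$ on which its empirical risk exceeds $1/36$, while the minimum empirical risk is at most $P/(3t)$.*

The idea is to divide the agents into blocks, and to let every hypothesis sacrifice one block by predicting $P$ on it. Strategyproofness forces the sacrificed block to be chosen impartially. The labels of the other blocks determine how well they can be fitted once this choice is made. We arrange that some choice always permits a perfect fit, but that every impartial rule sometimes makes a choice that permits only a very poor one.

### 5.1. Impartial selection of a block

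Let $B=\mathbb Z_t\times\{1,2,3\}$ be a set of $3t$ *blocks*. A *triple* is a set of the form
$$\{(u,1),\ (v,2),\ (u+v,3)\},\qquad u,v\in\mathbb Z_t .$$
There are $t^2$ triples. Each block lies in $t$ of them, and two blocks lie together in at most one.

A *signing* $\sigma$ gives each block a sign in each triple containing it. We write $\sigma_j\in\{+,-\}^t$ for the signs of block $j$, listed in a fixed order. Block $j$ is *idle* in a triple containing it if the other two blocks have the same sign there. Let $D_j(\sigma)$ be the number of triples in which $j$ is idle.

Among three signs two agree, so every triple has an idle block. By averaging,
$$\max_{j\in B}D_j(\sigma)\ge t/3\qquad\text{for every signing }\sigma .\tag{6}$$

A map $J$ from signings to blocks is *impartial* if $J(\sigma)=j$ implies $J(\sigma')=j$ whenever $\sigma'$ differs from $\sigma$ only in the signs of block $j$. The number $D_j$ does not depend on $\sigma_j$, so one might expect an impartial map to be able to find a block for which it is large. In fact no such map can even ensure that it is positive.

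**Lemma 5.4.** *For every impartial map $J$ there is a signing $\sigma$ with $D_{J(\sigma)}(\sigma)=0$.*

**Proof.** Call a triple *split* if its three signs are not all equal. Let $\omega(\sigma)=(-1)^k$, where $k$ is the number of split triples. Each triple can be signed in two ways that are not split and six that are, independently of the other triples. Therefore
$$\sum_\sigma\omega(\sigma)=(2-6)^{t^2}\ne0 .\tag{7}$$

Suppose that $D_{J(\sigma)}(\sigma)>0$ for every $\sigma$, and fix an order on the triples. Given $\sigma$, let $j=J(\sigma)$, and let $\tau$ be the first triple in which $j$ is idle. Obtain $\sigma^*$ by reversing the sign of $j$ in $\tau$.

Impartiality gives $J(\sigma^*)=j$. The set of triples in which $j$ is idle has not changed, so $\sigma^{**}=\sigma$. The other two signs in $\tau$ agree, so $\tau$ is split under exactly one of $\sigma$ and $\sigma^*$. Hence $\omega(\sigma^*)=-\omega(\sigma)$. The signings thus fall into pairs of opposite weight, which contradicts (7). □

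### 5.2. The lower bound

To make errors in the signs expensive, we encode them with a Gilbert–Varshamov code. By Hoeffding's inequality, a Hamming ball of radius $2t$ contains at most a fraction $e^{-t}$ of $\{0,1\}^{8t}$. A greedy choice therefore yields at least $e^t\ge2^t$ words at pairwise distance greater than $2t$. Fix an injective map
$$E:\{+,-\}^t\to\{0,1\}^{8t}$$
into these words.

**Proof of Proposition 5.3.** Give each block $8t$ points, with one agent at each point. This makes $24t^2$ agents in all. For a signing $\sigma$ and a block $j$, let $f_{\sigma,j}$ take the value $P$ throughout block $j$, and the values $E(\sigma_i)$ on each block $i\ne j$. Define
$$\mathcal F=\{f_{\sigma,j}: D_j(\sigma)\ge t/3\}.$$
Every hypothesis equals $P$ on exactly one block, which we say it *sacrifices*, and takes values in $\{0,1\}$ elsewhere.

Let $y(\sigma)$ be the profile in which each block $i$ has the labels $E(\sigma_i)$. Fix a strategyproof mechanism, and let $J(\sigma)$ be the block sacrificed by its output on $y(\sigma)$.

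*Step 1: the optimum is small.* By (6), for every $\sigma$ the class contains some $f_{\sigma,j}$. This function fits $y(\sigma)$ exactly outside block $j$, so its total loss is at most $8tP$.

*Step 2: $J$ is impartial.* Consider any profile in $\{0,1\}^n$ on which the mechanism sacrifices block $j$. An agent in this block has cost at least $P-1>1$. Under any hypothesis that sacrifices another block, his cost would be at most $1$. So if he switches his report between $0$ and $1$, block $j$ must still be sacrificed.

If $\sigma'$ differs from $\sigma$ only in block $j$, then $y(\sigma')$ is reached from $y(\sigma)$ by a sequence of such switches. Applying the observation at each step shows that $J(\sigma)=j$ implies $J(\sigma')=j$.

*Step 3: the loss of the mechanism is large.* By Lemma 5.4 there is a signing $\sigma$ such that $j=J(\sigma)$ has $D_j(\sigma)=0$. The output on $y(\sigma)$ is $f_{\sigma',j}$ for some $\sigma'$ with $D_j(\sigma')\ge t/3$.

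Thus in at least $t/3$ triples, block $j$ is idle under $\sigma'$ but not under $\sigma$. Each of these triples contains a block $i\ne j$ with $\sigma_i'\ne\sigma_i$. The blocks so obtained are distinct, since two triples containing $j$ share no other block. On each of them, the predictions $E(\sigma_i')$ and the labels $E(\sigma_i)$ differ at more than $2t$ points. The total loss therefore exceeds $2t^2/3$.

Dividing the bounds of Steps 1 and 3 by $24t^2$ completes the proof. □

**Proof of Theorem 5.1.** With at most two labels there are no gaps, and with three equally spaced labels every gap is balanced. The first two parts thus follow from Theorems 4.2 and 4.3 and Example 5.2.

Every other scale contains three labels that are not equally spaced. Indeed, if $y_1<y_2<y_3<y_4$, then $(y_1,y_2,y_3)$ and $(y_1,y_2,y_4)$ cannot both be equally spaced. An affine change of the scale, possibly reversing its order, preserves incentives and ratios. We may therefore take the three labels to be $0$, $1$, and $P>2$.

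For $n\ge24$, apply Proposition 5.3 with the largest $t$ such that $24t^2\le n$. Place any remaining agents, with label $0$, at a new point where all hypotheses vanish. This gives
$$\alpha_Y(n)\ge\frac{t}{12P}=\Omega(\sqrt n).$$

For the upper bound, process the agents in a fixed order. For each agent, choose the value closest to his report among those still feasible at his point, with ties broken downward. Discard all hypotheses with a different value there. The values available to an agent do not depend on his report, so this mechanism is strategyproof.

If some hypothesis has loss zero, the mechanism finds one. Otherwise the optimal total loss is at least the smallest distance between two labels, and the loss of the mechanism is at most $n(\max Y-\min Y)$. □

The proof of Proposition 5.3 gives somewhat more than its statement.

- It is unchanged if each point carries the same number $r$ of agents. For a fixed finite class, the bounds $1/36$ and $P/(3t)$ thus persist however many labels are collected.
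- Every manipulation in Step 2 gains at least $P-2$. On the scale $\{1,2,3,4\}$ we can take $P=3$, so the bound also holds for mechanisms that merely prevent gains of a full rating point.
- Step 2 uses only that agents with either of two labels strictly prefer both of them to a third. The bound $\Omega(\sqrt n)$ therefore holds for any loss on finitely many labels that has this property and vanishes exactly on correct predictions. If truthfulness is required for all single-peaked preferences, as in [3], it holds already for $Y=\{0,1,2\}$, because an agent with label $1$ may prefer $0$ to $2$.

## 6. Discussion

With one point per agent, the length of the rating scale has a sharp effect on incentives. On a three-point scale, any hypothesis class can be fitted optimally without giving an individual a reason to lie. On a scale with four or more points, no constant approximation is possible for all classes. A designer who uses such a scale, and wants a deterministic mechanism without payments, must therefore restrict the class. If she wants exact optimality and protection against coalitions, the restriction is precisely integral convexity.

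The main open question is the growth of $\alpha_Y(n)$ for finite scales. Our construction cannot give more than order $\sqrt n$, because every hypothesis loses $\Omega(t)$ on the profiles we use and none loses more than $O(t^2)$. Randomized mechanisms also remain open. Lemma 5.4 guarantees only one bad signing for each deterministic rule, so it gives no useful bound on expected loss. Finally, we have characterized the classes on which the optimum is truthful. We do not know how to recognize those that admit a truthful constant-factor approximation.
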